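# Bounded strong versus strong minima: conditions at infinity and undecidability for polynomial integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order conditions form a no-gap pair for the bounded strong minimum. We prove that no effective pair of this kind exists for the strong minimum with unbounded controls, already in the simplest problem of the calculus of variations in a fixed, sufficiently large dimension. We construct a family of polynomial integrands, depending on an integer parameter, that satisfy the strengthened Legendre, Weierstrass and Jacobi conditions along the zero extremal. For each of them the cost either grows quadratically in $W^{1,2}$ on a uniform neighborhood of the extremal, or is unbounded below on every such neighborhood. The set of parameters giving the first alternative is $\Sigma^0_2$-complete. For orders of growth that behave like $|u|^\alpha$ at infinity, with $\alpha\in[0,2]$ rational, we determine exactly when a decidable condition turns the second-order sufficient conditions into a criterion for strong growth in this class of problems.

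*Mathematics Subject Classification.* 49K15, 49K05, 03D35.

*Keywords and phrases.* Strong minimum, bounded strong minimum, violation function, quadratic growth, Bolza's fifth condition, Hilbert's tenth problem.

## 1. Introduction

This paper asks what must be added to second-order sufficient conditions to obtain a strong minimum when the controls are unbounded. For the *bounded* strong minimum, where competing controls obey an arbitrary but fixed bound, a no-gap theory is available; see Levitin *et al.* [14], Milyutin and Osmolovskii [16], Bonnans and Osmolovskii [6], and Osmolovskii [18]. Remark 4.3 of [18] points out that a strong minimum needs a further condition at infinity, and that the known ones [17, 21] are difficult to compare. One would like to have a condition that is also necessary, at least for a strong minimum with quadratic growth.

The question is an old one. Bolza [4] observed that the zero extremal of
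$$\int_0^1(a\dot x^2-4bx\dot x^3+2bt\dot x^4)\,dt,\qquad a,b>0,$$
satisfies the strengthened conditions of Legendre, Weierstrass and Jacobi, but is not a strong minimum. He then found a fifth necessary condition [5], and Hahn [9] showed that the enlarged list is still insufficient. The usual sufficient conditions control the Hamiltonian in a whole neighborhood of the extremal; see Hestenes [10], Zeidan [21] and, recently, Agrachev and Motta [2]. For second-order necessary conditions see Ioffe [12].

We show that in high dimension this gap cannot be closed. Every effective family of sufficient conditions misses a polynomial integrand whose cost is at least $c\int|\dot x|^2dt$ on a uniform neighborhood of the extremal. Every effective list of necessary conditions, even an infinite one, is satisfied by a polynomial integrand whose cost is unbounded below on every such neighborhood. All these integrands satisfy the hypotheses of [18], and their second variation is the Dirichlet integral. We also find a single polynomial integrand without conjugate points for which strong optimality is lost at a noncomputable time. Finally, we locate the boundary between the growth properties that admit a decidable condition at infinity and those that do not.

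The construction places an auxiliary differential system at very high velocities and very small amplitudes, and lets the integrand reward motion along it. The devices used inside the auxiliary systems are known. Reductions of Diophantine problems to algebraic differential equations occur in Adler [1] and Denef and Lipshitz [8]. Iteration of a map by two alternating registers is taken from Branicky [7], and Hooper's theorem [11] was applied to stability problems by Blondel *et al.* [3]. The new point is the transfer to a nondegenerate local variational problem. There a competitor may start anywhere in the auxiliary system and may stop or leave it at any moment. We make no claim about undecidability in low dimensions.

Section 2 states the problem and the growth conditions. Section 3 contains the results. Section 4 treats the cases in which an exact condition at infinity exists. Sections 5 and 6 introduce the auxiliary systems and the associated integrands. Section 7 completes the proofs of the negative results. Three lemmas are proved in Section 8.

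## 2. Strong and bounded strong minima. Growth conditions

On a compact interval $I=[t_0,t_1]$ consider problem (P):
$$\dot y=f(u,y),\qquad u(t)\in U=\{u\mid g(u)\le0\},$$
$$\phi_i(\eta)\le0\ \ (i\in\mathcal I),\qquad \phi_j(\eta)=0\ \ (j\in\mathcal E),$$
$$J=\phi_0(\eta)+\int_I L(y,u)\,dt\to\min,$$
where $\eta=(y(t_0),y(t_1))$ and $\mathcal I,\mathcal E$ are finite. The data are $C^2$, and the gradients of the active components of $g$ are linearly independent.

We consider pairs $w=(u,y)\in L^\infty\times W^{1,1}$ with $u(t)\in U$. Fix a feasible pair $w^0$, and write $\delta w=w-w^0$ and $\delta J=J(w)-J(w^0)$. The *defect* and the *violation function* are
$$\Delta=\sum_{\mathcal I}\phi_i(\eta)_++\sum_{\mathcal E}|\phi_j(\eta)|+\|\dot y-f(u,y)\|_1,\qquad \sigma=(\delta J)_++\Delta .$$
The pair $w^0$ is a *strong minimum* if $\delta J\ge0$ for all feasible $w$ with $\|\delta y\|_\infty$ small enough.

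An *order function* is a locally Lipschitz function $\Gamma$ that equals $|u|^2$ near zero and is positive elsewhere. Put $H=\psi f+\mu_0L$, where $\psi$ is the costate. Let $M(C\Gamma)$ be the set of normalized tuples $\lambda$ of Pontryagin multipliers at $w^0$ for which
$$H(v,y^0(t))-H(u^0(t),y^0(t))\ge C\,\Gamma(v-u^0(t))\quad\text{for all }v\in U\text{ and a.a. }t.$$
Let $\Omega(\cdot,\lambda)$ be the second variation of the Lagrange function, and let $\mathcal K$ be the critical cone [18, Sect. 4]. Written for an integral cost, the main result of [18] is as follows.

**Theorem 2.1** ([18, Thm. 4.1]). *Suppose that, for some order function $\Gamma$ and some $C,c>0$, the set $M(C\Gamma)$ is nonempty and*
$$\max_{\lambda\in M(C\Gamma)}\Omega(\delta w,\lambda)\ge c\big(|\delta y(t_0)|^2+\|\delta u\|_2^2\big)\quad\text{on }\mathcal K.$$
*Then there is $C_0>0$ with the following property. For every $R$ there is $\rho>0$ such that*
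$$\sigma\ge C_0\Big(\|\delta y\|_\infty^2+\int_I\Gamma(\delta u)\,dt\Big)$$
*whenever $\|\delta u\|_\infty\le R$, $\|\delta y\|_\infty\le\rho$ and $\sigma\le\rho$.*

We call $w^0$ *regular* if these hypotheses hold and $M(C\Gamma)$ contains a tuple with $\mu_0>0$. For $0\le\alpha\le2$ set
$$\Gamma_\alpha(u)=\min\{|u|^2,|u|^\alpha\},\qquad \gamma_\alpha=\|\delta y\|_\infty^2+\int_I\Gamma_\alpha(\delta u)\,dt.$$

**Definition 2.2.** We consider four properties of $w^0$. In each of them, $c$ and $\rho$ denote some positive numbers.

- $(S_\alpha)$ *Strong sufficiency:* $\sigma\ge c\gamma_\alpha$ whenever $\|\delta y\|_\infty\le\rho$ and $\sigma\le\rho$.
- $(G_\alpha)$ *Strong growth of the cost:* $\delta J\ge c\gamma_\alpha$ for feasible $w$ with $\|\delta y\|_\infty\le\rho$ and $\delta J\le\rho$.
- $(D_\alpha)$ *Unbounded descent:* $\delta J+c\gamma_\alpha\to-\infty$ along a feasible sequence with $\|\delta y\|_\infty\to0$.
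- $(C_\alpha)$ *Condition at infinity:* $L(y,u)\ge c|u|^\alpha$ whenever $u\in U$, $|u|\ge1/\rho$ and $\operatorname{dist}(y,y^0(I))\le\rho$.

Property $(S_\alpha)$ implies $(G_\alpha)$, which implies a strong minimum. Property $(D_\alpha)$ excludes a strong minimum.

The simplest problem of the calculus of variations is the following case of (P), called problem (Q). The state is $y=(\tau,x)\in\mathbb R\times\mathbb R^n$, the control set is $\mathbb R^n$, and
$$\dot\tau=1,\quad\dot x=u,\quad\tau(t_0)=t_0,\quad x(t_0)=x(t_1)=0,\qquad J=\int_IL(\tau,x,u)\,dt\to\min .$$
The reference pair is $\tau=t$, $x=u=0$. Unless otherwise stated, $I=[-1,1]$ in (Q).

We call the integrand $L$ *regular* if $L$, $L_x$ and $L_u$ vanish at all points $(\tau,0,0)$ and, for some order function $\Gamma$ and some $c>0$,
$$L(t,0,u)\ge c\,\Gamma(u)\quad(t\in I),\qquad \Omega(x):=\frac12\int_IL''(t,0,0)[(x,\dot x)]^2dt\ge c\|\dot x\|_2^2 .\tag{2.1}$$
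Here $L''$ is the Hessian in $(x,u)$, and $x$ is any Lipschitz function vanishing at the endpoints. These are the strengthened classical conditions. They make the reference pair regular, with $\psi=0$ and $\mu_0>0$.

## 3. Main results

We use two facts from computability theory.

First, let $W_e$, $e\in\mathbb N$, be the standard enumeration of the recursively enumerable (r.e.) subsets of $\mathbb N$. By the Davis–Putnam–Robinson–Matiyasevich theorem [15], there is a polynomial $P$ with integer coefficients such that
$$W_e=\{a_1\mid a\in\mathbb Z^k,\ P(e,a)=0\}\quad\text{for all }e.\tag{3.1}$$
The set $\mathrm{Fin}=\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete [19]. In particular, neither it nor its complement is r.e.

Second, call a finite union $\mathcal R$ of compact rational polytopes in $\mathbb R^2\times\mathbb R^2$ a *relation*. A *chain* is a sequence of points with $(p_i,p_{i+1})\in\mathcal R$. No algorithm decides whether a relation has an infinite chain. This is Hooper's theorem [11] on immortal configurations of Turing machines, in piecewise affine form; see Kari [13]. To obtain this form, encode the two halves of the tape by expansions with gaps between the admissible digits. One step of the machine is then affine on each of finitely many disjoint closed rectangles, and $\mathcal R$ is its graph.

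From now on, polynomial integrands have integer coefficients.

**Theorem 3.1.** *Consider problem (Q). In (a) and (b), let $n=3k+5$, with $k$ as in (3.1).*

*(a) For every $\alpha\in[0,1)$ there is a polynomial $L(e,x,u)$, independent of $\tau$, such that each $L_e=L(e,\cdot)$ is regular. It has property $(S_\alpha)$ if $e\in\mathrm{Fin}$, and property $(D_\alpha)$ otherwise.*

*(b) For every $p\in[2,\infty)$ there is a polynomial $L(e,\tau,x,u)$ such that each $L_e$ is regular. If $e\in\mathrm{Fin}$, then for some $c,\rho>0$*
$$J\ge c\int_I|\dot x|^2dt\quad\text{for all feasible pairs with }\|x\|_\infty\le\rho,$$
*so that $(G_2)$ holds. Otherwise $(D_2)$ holds along a sequence that tends to zero in $W^{1,p}$.*

*(c) From a relation $\mathcal R$ one can compute a dimension $n$ and a regular polynomial integrand $L(\tau,x,u)$. It has property $(S_1)$ if $\mathcal R$ has no infinite chain, and property $(D_1)$ otherwise.*

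**Corollary 3.2.** *Let $n=3k+5$. The set of polynomial integrands for which zero is a strong minimum in (Q) is $\Sigma_2^0$-complete. Moreover:*

*(i) every r.e. set of integrands having a strong minimum at zero omits a regular integrand with property $(G_2)$;*

*(ii) every r.e. set of integrands having no strong minimum at zero omits a regular integrand with property $(D_2)$.*

*Proof.* A Lipschitz function vanishing at $\pm1$ is a uniform limit of piecewise affine functions with rational vertices and the same boundary values, whose derivatives are bounded and converge a.e. Hence zero is a strong minimum iff there is a rational $\rho>0$ such that $\delta J\ge0$ for all these piecewise affine functions with $\|x\|_\infty<\rho$. Each such $\delta J$ is a computable rational number, so the property is $\Sigma^0_2$. Theorem 3.1(b) reduces Fin to it. If (i) or (ii) failed, then Fin or its complement would be r.e. □

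Assertion (i) applies to every sufficient condition whose validity can be confirmed by a finite computation. Assertion (ii) applies to every computable sequence of decidable necessary conditions, because the integrands that violate at least one of them form an r.e. set.

**Theorem 3.3.** *In some dimension $n$ there are a polynomial integrand $L(\tau,x,u)$ and a noncomputable number $T_*\in(0,1)$ such that the following holds for problem (Q) on $[-1,T]$. The integrand is regular for every $T>0$. Property $(S_0)$ holds if $0<T<T_*$, and property $(D_0)$ holds if $T>T_*$.*

The next theorem describes the cases in which an exact condition at infinity does exist.

**Theorem 3.4.** *(a) Let $w^0$ be regular in problem (P), and let $0<\alpha\le2$. Suppose that $f(u,y)=o(|u|^\alpha)$ as $|u|\to\infty$ in $U$, uniformly for bounded $y$. Then $(S_\alpha)$ is equivalent to $(C_\alpha)$.*

*(b) In problem (Q), let $L$ be regular and independent of $\tau$, and let $1\le\alpha\le2$. Then $(S_\alpha)$, $(G_\alpha)$ and $(C_\alpha)$ are equivalent.*

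**Corollary 3.5.** *Fix a rational $\alpha\in[0,2]$. An algorithm that decides the indicated property of (Q) for all regular polynomial integrands, in all dimensions, exists exactly in the following cases.*

| Property | $L=L(x,u)$ | $L=L(\tau,x,u)$ |
|---|---|---|
| $(S_\alpha)$ | $\alpha\ge1$ | $\alpha>1$ |
| $(G_\alpha)$ | $\alpha\ge1$ | never |
| strong minimum | never | never |

*Whenever the property is decidable, it is equivalent to $(C_\alpha)$.*

*Proof.* Theorem 3.4(a) applies to (Q) when $\alpha>1$. For polynomial $L$ and rational $\alpha$, condition $(C_\alpha)$ is a first-order sentence over the reals, and is decidable by Tarski's theorem [20]. The negative entries follow from Theorem 3.1, since $(G_2)$ implies every $(G_\alpha)$. □

**Remark 3.6.** The sufficiency of $(C_\alpha)$ is a statement of classical type, *cf.* [10], [17, Thm. 10.5] and [21, Thm. 6.1]. In problem (Q), condition $(C_1)$ says exactly that the Hamiltonian is bounded below in $u$, uniformly for $(y,\psi)$ near the extremal. Theorem 3.4 is included to show that the restrictions on $\alpha$ and on time dependence in Theorem 3.1 are sharp.

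## 4. Conditions at infinity

Here we prove Theorem 3.4. Normalize a tuple from $M(C\Gamma)$ by $\mu_0=1$. The letters $c,C$ denote positive constants that may change from line to line.

### 4.1. Sufficiency

Assume $(C_\alpha)$. In both parts of the theorem we have, for small $|\delta y|$,
$$\delta H-H_y(w^0)\delta y\ge c\,\Gamma_\alpha(\delta u)-C|\delta y|^2.\tag{4.1}$$
For large $|u|$ this follows from $(C_\alpha)$, because $\psi f=o(|u|^\alpha)$ in (a) and $\psi=0$ in (b). For the remaining values of $u$, the left side is at least $c|\delta u|^2-C|\delta u||\delta y|-C|\delta y|^2$, which also gives (4.1).

The increment of the Lagrange function is at most $C\sigma$. After integration by parts it equals $\int(\delta H-H_y\delta y)\,dt+O(\|\delta y\|_\infty^2)$; see [18, (5.3) and (5.5)]. Hence
$$\int_I\Gamma_\alpha(\delta u)\,dt\le C(\sigma+\|\delta y\|_\infty^2).\tag{4.2}$$
It remains to prove that $\|\delta y\|^2_\infty\le C\sigma$ when $\|\delta y\|_\infty$ and $\sigma$ are small.

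In case (a), let $w'$ have the same state as $w$, with the control replaced by $u^0$ wherever $|\delta u|>R$. For large $R$, condition $(C_\alpha)$ gives $J(w')\le J(w)$. By (4.2) and the assumption on $f$,
$$\sigma(w')\le\sigma(w)+\epsilon_R\big(\sigma(w)+\|\delta y\|_\infty^2\big),\qquad \epsilon_R\to0\quad(R\to\infty).$$
The constant $C_0$ of Theorem 2.1 does not depend on $R$. Fix $R$ with $\epsilon_R\le C_0/2$ and apply that theorem to $w'$. The required estimate follows.

In case (b), suppose that $h=\|\delta y\|_\infty\to0$, $h>0$ and $\sigma=o(h^2)$ along a sequence. Since $|\tau-t|\le\sigma$, we have $\|x\|_\infty=h+o(h)$. Put $E=\{t\mid |u(t)|>\sqrt h\}$ and $u_1=u\chi_{I\setminus E}$. From (4.2) and $\alpha\ge1$ we get
$$\operatorname{meas}E=O(h),\qquad \int_E|u|\,dt=O(h^{3/2}),\qquad\|u_1\|_2=O(h).$$
By (4.1), $L\ge0$ on $E$.

Let $x_1$ be the primitive of $u_1$ minus its mean value, with $x_1(t_0)=0$. This mean value and $\|x-x_1\|_\infty$ are both $o(h)$. Taylor's formula and (2.1) give
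$$J\ge\Omega(x_1)+o(h^2)\ge ch^2+o(h^2),$$
which contradicts $\sigma=o(h^2)$.

### 4.2. Necessity

If $(C_\alpha)$ fails, there are $s_j\in I$, $y_j$ and $u_j\in U$ such that
$$|y_j-y^0(s_j)|\le1/j,\qquad|u_j|\ge j,\qquad L(y_j,u_j)<|u_j|^\alpha/j .$$

In case (a), choose an interval $I_j\subset I$ of length $|u_j|^{-\alpha}$ containing $s_j$. On $I_j$ put $(u,y)=(u_j,y_j)$. Elsewhere put $u=u^0$, and extend $\delta y$ continuously by constants. Then $\|\delta y\|_\infty\to0$ and $\delta J\le1/j+o(1)$. Also $\Delta\to0$, since $|u_j|^{-\alpha}f(u_j,y_j)\to0$. But $\int\Gamma_\alpha(\delta u)\,dt\to1$, so $(S_\alpha)$ fails.

In case (b), let $x_j$ be the $x$-component of $y_j$. Fix a small $h>0$ and put $\theta_j=h|u_j|^{-\alpha}$. Go linearly from $0$ to $x_j$ on $[-1,-\frac12]$, and return linearly on $[\frac12,1]$. In between, alternate the velocities $u_j$ and $-\theta_ju_j/(1-\theta_j)$, with time fractions $\theta_j$ and $1-\theta_j$. The second velocity has norm at most $2h$. For sufficiently rapid alternation,
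$$\|x\|_\infty\le2/j,\qquad J\le h/j+C(h^2+j^{-2}),\qquad\gamma_\alpha\ge h .$$
Taking $h$ small and then $j$ large shows that $(G_\alpha)$ fails. This proves Theorem 3.4. □

## 5. Auxiliary systems

An *auxiliary system* consists of an integer $R\ge1$, a number $\kappa\in\{0,1\}$, and a vector polynomial $F(\tau,\varepsilon,Y,Y')$ with integer coefficients, where $Y,Y'\in\mathbb R^\nu$. A prime denotes differentiation with respect to an auxiliary time $s$.

The first two coordinates of $Y$ form a complex number $\zeta$. We require that the components of $F$ include
$$|\zeta|^2-1,\qquad\zeta'-i\zeta .\tag{5.1}$$
A complex component stands for its real and imaginary parts.

**Definition 5.1.** The system is *short-lived with exponent $d_0\ge0$* if there are $S,\varepsilon_0,\delta>0$ with the following property. For all small $\beta>0$, no Lipschitz function $Y$ and measurable functions $\tau,\varepsilon$ satisfy, a.e. on $[0,S]$,
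$$\operatorname{dist}(\tau,I)+|\varepsilon|\le\varepsilon_0,\qquad|Y|,|Y'|\le4R\beta^{-\kappa},\qquad|F(\tau,\varepsilon,Y,Y')|\le\delta\beta^{d_0}.\tag{5.2}$$

The system is *long-lived* if $F$ does not depend on $\tau$ and, for arbitrarily small constant $\varepsilon$, the equation $F=0$ has a bounded Lipschitz solution on $[0,\infty)$. When $\kappa=0$, we also require $|Y|^2+|Y'|^2\le R^2/4$.

**Lemma 5.2.** *There is a family of auxiliary systems with $\nu=3k+2$ and $R=\kappa=1$, independent of $\tau$ and polynomial in $e$, with the following property. If $e\in\mathrm{Fin}$, the system is short-lived with exponent $d_0=\deg P$. Otherwise it is long-lived.*

**Lemma 5.3.** *From a relation $\mathcal R$ one can compute an auxiliary system with $\kappa=0$. It is short-lived with exponent $d_0=0$ if $\mathcal R$ has no infinite chain, and long-lived otherwise.*

These lemmas are proved in Sections 8.1 and 8.2.

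## 6. The integrand associated with an auxiliary system

### 6.1. Construction

Fix an auxiliary system, an exponent $d_0$, and a number $\alpha\in[0,2]$. Let $d$ be the least even integer such that $d\ge d_0+\kappa\deg F$. For the family of Lemma 5.2, use the total degree of the family, so that $d$ does not depend on $e$.

We use a number $\theta\in\{0,1\}$ and positive even integers $q,m,r,\ell$, chosen in one of two ways:
$$\theta=0,\qquad q=\ell=2,\qquad r=m-d-2;\tag{6.1}$$
$$\theta=1,\qquad m=d+8,\qquad\ell=q+d+2,\qquad r=q+d+4.\tag{6.2}$$
In both cases we require
$$r\ge\alpha(m+\kappa).\tag{6.3}$$

Let $n=\nu+3$. Write $x=(b,\varepsilon,X)$ and $u=(u_b,u_\varepsilon,u_X)$, where $X,u_X\in\mathbb R^{1+\nu}$. For $b\neq0$ define the rescaled position and velocity by
$$(Y_0,Y)=b^{-q}X,\qquad(V_0,V)=b^mu_X .$$
Let $V_\zeta$ be the part of $V$ corresponding to $\zeta$. Set
$$F_1=F(\tau,\varepsilon,Y,V),$$
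$$F_2=b^{2\kappa}\big(Y_0^2+|Y|^2+V_0^2+|V|^2\big)+\theta\tau^2b^{-2\ell}-R^2,$$
$$F_3=(u_b,u_\varepsilon).$$

Choose positive integers $K$ and $M$ such that all the functions $b^{K-1}F_i$ are polynomials in $(\tau,x,u)$, and $2mM-r\ge2$. Put $N=M+K+q+d+2$ and
$$Q=(1-|V_\zeta|^2)^2+b^{2K}\big(|F_1|^2+F_2^2+|F_3|^2\big),\qquad\Phi=b^{-r}|V_\zeta|^{2M}.$$
The integrand is
$$L=|u|^2(1+|u|^2)^{2N}Q-\Phi .\tag{6.4}$$

This is a polynomial with integer coefficients. Its construction does not use the numbers $S,\varepsilon_0,\delta$ of Definition 5.1, and is therefore effective.

Every monomial of $L-|u|^2(1+|u|^2)^{2N}$ contains $b$ and has degree at least two in $u$. Thus $L(\tau,0,u)\ge|u|^2$ and $\Omega(x)=\|\dot x\|_2^2$. In particular, $L$ is regular on every interval.

### 6.2. Descent along a long-lived system

**Lemma 6.1.** *If the system is long-lived, then $(D_\alpha)$ holds. If also $\theta=1$ and $\ell>p(m+\kappa)$, the descending sequence can be chosen to tend to zero in $W^{1,p}$.*

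*Proof.* Fix a small $\varepsilon$ and a corresponding solution $Y$. Take $b>0$ so small that $|Y|^2+|Y'|^2\le R^2b^{-2\kappa}/4$. Put $t_b=1/2$ if $\theta=0$, and $t_b=b^\ell/2$ if $\theta=1$.

For $|t|\le t_b$ let $s=(t+t_b)b^{-q-m}$. The bounded measurable function
$$\varphi(s)=b^{-2\kappa}(R^2-\theta t^2b^{-2\ell})-|Y(s)|^2-|Y'(s)|^2$$
is at least $1/2$. Solve $Y_0'=\pm\sqrt{\varphi-Y_0^2}$ with $Y_0(0)=0$, reversing the sign whenever $|Y_0|$ reaches $1/2$. Define
$$x(t)=\big(b,\ \varepsilon,\ b^q(Y_0(s),Y(s))\big),\qquad|t|\le t_b.$$
On this interval $F_1,F_2,F_3$ vanish and $|V_\zeta|=1$. Hence $Q=0$ and $L=-b^{-r}$. Moreover,
$$|X|\le Rb^{q-\kappa}\le Rb,\qquad|u|\le Rb^{-m-\kappa}.$$

Join this arc linearly to zero at $t=\pm1$. The velocities of the two segments are $O(|\varepsilon|+b)$. By (6.3),
$$J\le C-2t_bb^{-r},\qquad\gamma_\alpha\le C(1+t_bb^{-r}),\qquad\|x\|_\infty\le C(|\varepsilon|+b),$$
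where $C$ is independent of $\varepsilon$ and $b$. In both cases $t_bb^{-r}\ge b^{-2}/2$. Letting $\varepsilon$ and $b$ tend to zero gives $(D_\alpha)$. If $\theta=1$, we also have
$$\int_I|u|^pdt\le C(|\varepsilon|+b)^p+Cb^{\ell-p(m+\kappa)},$$
which proves the last assertion. □

### 6.3. Running times and blocks

Consider any pair $w$, feasible or not, with $\|\delta y\|_\infty\le\rho\le1/3$. Constants below may depend on the system and on the exponents, but not on $w$. Define the set of *running times*
$$E=\{t\in I\mid Q\le\tfrac14(1+|u|^2)^{-N}\}.$$
Since $\Phi\le b^2|u|^{2M}$ and $N\ge M$,
$$L\ge\tfrac18|u|^2(1+|u|^2)^N\quad\text{outside }E.\tag{6.5}$$

On $E$ we have $\frac12\le|V_\zeta|^2\le\frac32$. Hence $b\ne0$ and $|u|^2\ge b^{-2m}/2\ge b^{-2}$, so that $Q\le b^{2N}$. It follows that, on $E$,
$$|F_i|\le|b|^{q+d+1}\quad(i=1,2,3),\qquad2^{-M}b^{-r}\le\Phi\le2^Mb^{-r}.\tag{6.6}$$
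The bounds for $F_2$ and $F_3$, together with (6.3), then give, on $E$,
$$|(Y_0,Y)|,\ |(V_0,V)|\le\sqrt2R|b|^{-\kappa},\qquad\theta|\tau|\le2Rb^\ell,\qquad\Gamma_\alpha(u)\le C\Phi .\tag{6.7}$$

For an interval $B\subset I$ put
$$A(B)=\int_{B\setminus E}|u|^2(1+|u|^2)^Ndt,\qquad Z(B)=\int_{B\cap E}\Phi\,dt,$$
$$\Delta(B)=\int_B|(\dot\tau-1,\dot x-u)|\,dt.$$
Write $A=A(I)$ and $Z=Z(I)$.

**Lemma 6.2.** *We have $J\ge A/8-Z$ and $\gamma_\alpha\le C(A+Z+\Delta)$.*

*Proof.* The first inequality follows from (6.5) and $L\ge-\Phi$. By (6.7), $\int\Gamma_\alpha(u)\,dt\le A+CZ$. Also $|\tau-t|\le\min\{1,\Delta\}$. It remains to estimate $x$.

Let $v(t)=\max\{|b|,|\varepsilon|,|X|/(2R)\}$. Almost everywhere, $|\dot v|\le|u|+|\dot x-u|$. On $E$ the third entry is strictly smaller than the first, by (6.7). There (6.6) gives the better bound $|\dot v|\le1+|\dot x-u|$. Since $\operatorname{meas}E\le CZ$, integration yields
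$$\|x\|_\infty\le C(\Delta+Z+\sqrt A).$$
Multiply this inequality by $\|x\|_\infty\le1$ and apply Young's inequality. We obtain $\|x\|^2_\infty\le C(\Delta+Z+A)$. □

Now assume that the system is short-lived, with $S$ as in Definition 5.1. Introduce the auxiliary time
$$s(t)=\int_{E\cap[t_0,t]}b^{-q-m}\,dt'.$$
It is finite, because $u$ is essentially bounded and $b^{-2}\le|u|^2$ on $E$.

Split $I$ into finitely many consecutive intervals. On each of them $s$ increases by exactly $S$, except possibly on the last, where it increases by less. Replace each interval by the closed convex hull of its intersection with $E$, and discard empty ones. We call the resulting intervals *blocks*. A block is *complete* if the increment of $s$ on it is $S$.

For a block $B$ put $\beta=\max_B|b|$. Since $q+m-r>0$, estimate (6.6) gives
$$Z(B)\le2^MS\,\beta^{q+m-r}.\tag{6.8}$$
This bounds the gain on a block. The next lemma shows that completing a block forces a definite departure from the auxiliary system.

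**Lemma 6.3.** *There is $\delta_1>0$ such that, if $\rho$ is small enough, every complete block satisfies*
$$\int_{B\setminus E}|u|\,dt+\Delta(B)\ge\delta_1\beta^{q+d}.\tag{6.9}$$

This lemma is proved in Section 8.3.

## 7. Proofs of Theorems 3.1 and 3.3

### 7.1. Proof of Theorem 3.1

We use the integrand (6.4) with the following choices.

- For (a), take the system of Lemma 5.2 and the exponents (6.1). Since $\alpha<1$, a large even $m$ gives $r\ge2$ and (6.3).
- For (b), take the same system, $\alpha=2$, and the exponents (6.2). Choose $q$ so large that $\ell>p(m+1)$. Then (6.3) holds.
- For (c), take the system of Lemma 5.3, $\alpha=1$, and the exponents (6.2) with $q=4$. Here $d=\kappa=0$ and $r=m=8$, so (6.3) holds.

In (a) and (b) all exponents can be chosen independently of $e$, so $L$ is a polynomial in $e$ as well. Lemma 6.1 proves all the assertions about descent.

Suppose now that the system is short-lived. We claim that, for small $\rho$,
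$$Z\le\tfrac1{16}A+C\big(\Delta+\|x\|_\infty^4\big).\tag{7.1}$$
In cases (a) and (c) the claim concerns all pairs. In case (b) it concerns feasible pairs only.

We always have $q+m-r\ge4$. By (6.8), an incomplete block therefore contributes at most $C\|x\|_\infty^4$ to $Z$. It remains to treat complete blocks.

*Case (a).* Here $q+m-r=q+d+2$. By (6.8) and (6.9),
$$Z(B)\le C\|x\|_\infty^2\Big(\int_{B\setminus E}|u|\,dt+\Delta(B)\Big).$$
The sum over the complete blocks is at most $C\|x\|^2_\infty(\sqrt A+\Delta)$. Young's inequality gives (7.1).

*Cases (b) and (c).* Here $Z(B)\le C\beta^4$. By (6.7) and continuity, $|\tau|\le2R\beta^\ell$ at both ends of $B$. Hence
$$\operatorname{meas}B\le4R\beta^\ell+\Delta(B).$$
For every $h\ge1$ we have
$$|u|\le h+h^{-2N}|u|^2(1+|u|^2)^N.$$
Insert these two inequalities into (6.9), with $1\le h\le1/\beta$. The term $4Rh\beta^\ell\le4R\beta^{q+d+1}$ can be absorbed when $\rho$ is small. Thus
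$$\tfrac12\delta_1\beta^{q+d}\le(1+h)\Delta(B)+h^{-2N}A(B).\tag{7.2}$$

In case (b), $\Delta(B)=0$. Take $h=1/\beta$. Since $2N\ge q+d$, we get $A(B)\ge\delta_1/2$. Therefore $Z(B)\le A(B)/16$ for small $\rho$.

In case (c), $q+d=4$. Thus $Z(B)$ is at most a fixed multiple of the right side of (7.2). Choose a large constant $h$, and then $\rho\le1/h$. This gives $Z(B)\le A(B)/16+C\Delta(B)$.

Summing over the blocks proves (7.1) in both cases.

By (7.1) and the first inequality of Lemma 6.2,
$$A+Z\le C(\sigma+\|x\|_\infty^4).$$
The second inequality of that lemma now gives
$$\gamma_\alpha\le C\sigma+C\rho^2\gamma_\alpha .$$
For small $\rho$ we conclude that $\sigma\ge c\gamma_\alpha$. This is $(S_\alpha)$ in cases (a) and (c). For a feasible pair $\sigma=J_+$, so in case (b) we obtain $J\ge c\gamma_2$. Theorem 3.1 is proved. □

### 7.2. Proof of Theorem 3.3

Take a nonrecursive r.e. set $W\subset\mathbb N$ and put
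$$T_*=\frac12-\sum_{j\in W}4^{-j-1}.$$
This number is not computable. It is the infimum of an r.e. set $\mathcal T$ of rationals in $(0,1)$. By [15], there is a polynomial $P_*$ whose integer zeros project onto
$$\{(a_1,a_2)\in\mathbb Z^2\mid a_2\ge1,\ a_1/a_2\in\mathcal T\}.$$

In system (8.1) below, replace $P(e,a)$ by $P_*(a)$. Replace $\varepsilon a_1-1$ by
$$\tau a_2-a_1-(z')^2,$$
where $z$ is a new real coordinate of $Y$. Define $L$ by (6.4), with $d_0=\deg P_*$, $\alpha=0$ and the exponents (6.1). This integrand does not depend on $T$.

Let $0<T<T_*$ and $\varepsilon_0=(T_*-T)/2$. Suppose that (5.2) holds on $[0,4\pi]$ with a small $\delta$. The integrality argument in Section 8.1 does not use the component $\varepsilon a_1-1$. It gives an integer zero $a^*$ of $P_*$ within $C\delta$ of $a(s)$. Hence $\tau a_2^*-a_1^*\ge-C\delta$ for a.a. $s$. On the other hand,
$$\tau a_2^*-a_1^*\le(\tau-T_*)a_2^*\le-\varepsilon_0.$$
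This is impossible for small $\delta$, so the system is short-lived for $I=[-1,T]$. Section 6.3 and the proof of case (a) apply on any compact interval. They give $(S_0)$.

Let $T>T_*$. Choose an integer zero $a$ with $a_1/a_2<T$, and a nondegenerate compact interval $I_*\subset(a_1/a_2,T)$. Repeat the construction of Lemma 6.1 on $I_*$ in place of $[-t_b,t_b]$, with $\varepsilon=0$. Use the periodic solution (8.2), together with
$$z'=\pm\sqrt{ta_2-a_1},$$
starting from $z=0$ and reversing the sign whenever $|z|$ reaches $1$. The functions $Y$ and $Y'$ are bounded independently of $b$. Thus $\|x\|_\infty=O(b)$, the quantity $\gamma_0$ is bounded, and
$$J\le C-b^{-r}\operatorname{meas}I_*.$$
Letting $b\to0$ proves $(D_0)$. □

## 8. Proofs of basic lemmas

### 8.1. Proof of Lemma 5.2

Let $Y=(\zeta,a,\omega)\in\mathbb C\times\mathbb R^k\times\mathbb C^k$. The components of $F$ are those in (5.1), together with
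$$a',\qquad P(e,a),\qquad\varepsilon a_1-1,$$
$$\zeta'\omega_j+(\zeta-1)\omega_j'-ia_j\big(1+(\zeta-1)\omega_j\big),\qquad j=1,\dots,k.\tag{8.1}$$
In terms of $\zeta_j=1+(\zeta-1)\omega_j$, the last expression is $\zeta_j'-ia_j\zeta_j$.

If $W_e$ is infinite, there are integer zeros $a$ of $P(e,\cdot)$ with arbitrarily large $a_1$. For such a zero put $\varepsilon=1/a_1$, keep $a$ constant, and set
$$\zeta=e^{is},\qquad\omega_j=\frac{\zeta^{a_j}-1}{\zeta-1}.\tag{8.2}$$
The quotient is a Laurent polynomial in $\zeta$. We obtain a smooth periodic solution, so the system is long-lived.

For the other case, suppose that (5.2) holds with $S=4\pi$. Write $\epsilon=\delta\beta^{d_0}$ and $R_\beta=4/\beta$. From (5.1) and the component $a'$ we get
$$\zeta(s)=e^{i(s-s_0)}+O(\epsilon),\qquad a(s)=a(0)+O(\epsilon)$$
for some $s_0\in[0,2\pi]$. Since $|\omega_j|\le R_\beta$, it follows that
$$\zeta_j(s_0)=1+O(\epsilon R_\beta),\qquad\zeta_j(s_0+2\pi)=1+O(\epsilon R_\beta),$$
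$$\big(e^{-ia_j(0)s}\zeta_j\big)'=O(\epsilon R_\beta).$$
Integration gives $e^{2\pi ia_j(0)}=1+O(\epsilon R_\beta)$. Hence $a(s)$ stays within $C\epsilon R_\beta\le C\delta$ of a point $a^*\in\mathbb Z^k$. As $d_0=\deg P$,
$$|P(e,a^*)|\le\epsilon+C_e\,\epsilon R_\beta^{d_0}\le C_e'\delta .$$
For small $\delta$ this integer is zero, so $a_1^*\in W_e$.

The component $\varepsilon a_1-1$ gives $|a_1^*|\ge1/(2\varepsilon_0)-1$. If $W_e$ is finite, this is impossible for small $\varepsilon_0$. The system is then short-lived. □

### 8.2. Proof of Lemma 5.3

Take two registers $\xi,\tilde\xi\in\mathbb R^2$. Let $\Sigma$ be the set of tuples $(\zeta,\xi,\tilde\xi,\xi',\tilde\xi')$ satisfying all four conditions
$$\operatorname{Im}\zeta\le0\ \text{ or }\ \xi'=0;\qquad\qquad\operatorname{Im}\zeta\ge0\ \text{ or }\ \tilde\xi'=0;$$
$$\operatorname{Re}\zeta\ge-\tfrac12\ \text{ or }\ (\xi,\tilde\xi)\in\mathcal R;\qquad\operatorname{Re}\zeta\le\tfrac12\ \text{ or }\ (\tilde\xi,\xi)\in\mathcal R .$$
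One can compute affine functions $g_{lj}$ with integer coefficients such that $\Sigma=\bigcup_l\bigcap_j\{g_{lj}\ge0\}$. Let $Y=(\zeta,\xi,\tilde\xi,z)$, with one real coordinate $z_j$ for each index $j$. Let $F$ consist of (5.1) and the polynomial
$$\prod_l\sum_j\big(g_{lj}-(z_j')^2\big)^2.\tag{8.3}$$
The zero set of (8.3) projects onto $\Sigma$.

Suppose that $p_0,p_1,\dots$ is an infinite chain. Put $\zeta=e^{is}$ and start from $(\tilde\xi,\xi)=(p_0,p_1)$. During $[\pi/3,2\pi/3]$ move $\tilde\xi$ linearly to $p_2$. During $[4\pi/3,5\pi/3]$ move $\xi$ linearly to $p_3$. Continue in the same way in each period. The resulting curve, with its velocity, lies in $\Sigma$ a.e.

Let $l(s)$ be the first index for which all $g_{l(s)j}$ are nonnegative. Put $z_j(0)=0$ and $z_j'=\pm\sqrt{g_{l(s)j}}$, reversing the sign whenever $|z_j|$ reaches $1$. Then $F=0$. The functions $Y$ and $Y'$ have a bound that is computable from $\mathcal R$ alone. Choosing $R$ accordingly makes the system long-lived.

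Suppose that there is no infinite chain. By compactness, for some $K_0$ there is no chain with $K_0$ links. Put $S=\pi(K_0+1)$.

If (5.2) were solvable for every $\delta>0$, a sequence of solutions with $\delta\to0$ would converge uniformly. Since $Y$ and $Y'$ are bounded, the distance to $\Sigma$ would tend to zero in $L^\infty$ along this sequence. The limit therefore has the following properties:

- $\zeta=e^{i(s-s_0)}$ for some $s_0$;
- $\xi$ is locally constant where $\operatorname{Im}\zeta>0$, and $\tilde\xi$ is locally constant where $\operatorname{Im}\zeta<0$;
- $(\tilde\xi,\xi)\in\mathcal R$ when $\zeta=1$, and $(\xi,\tilde\xi)\in\mathcal R$ when $\zeta=-1$.

The successive times at which $\zeta=\pm1$ give a chain with at least $K_0$ links, a contradiction. Hence the system is short-lived with $d_0=0$. □

### 8.3. Proof of Lemma 6.3

Suppose that (6.9) fails on a complete block $B$. We shall choose $\delta_1$ small, and then $\rho$ small. The constants $C$ in this proof do not depend on either choice.

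By the bound for $F_3$ in (6.6), the variation of $b$ on $B$ is at most
$$\delta_1\beta^{q+d}+\beta^{q+d+1}\operatorname{meas}I\le2\delta_1\beta^{q+d}.$$
Thus $|b|\ge\beta/2$ on $B$, and the function $\vartheta=(b/\beta)^q$ satisfies
$$0\le1-\vartheta\le2q\,\delta_1\beta^{q+d-1}.\tag{8.4}$$
By (6.7), $|Y|,|V|\le3R\beta^{-\kappa}$ on $B\cap E$.

Shift the auxiliary time so that $s(B)=[0,S]$. Its density is positive on $E$ and zero elsewhere. Hence it has a measurable inverse $t(s)\in B\cap E$, defined for a.a. $s$. Let $t_-$ be the left end of $B$, and set
$$\widehat Y(s)=(\vartheta Y)(t_-)+\int_0^s(\vartheta V)(t(s'))\,ds' .$$

The vector $\vartheta Y$ consists of the last $\nu$ coordinates of $\beta^{-q}X$. On $E$, the differential $\vartheta V\,ds$ consists of the same coordinates of $\beta^{-q}u_X\,dt$. Therefore, for $t\in B$,
$$|\widehat Y(s(t))-(\vartheta Y)(t)|\le\beta^{-q}\Big(\int_{B\setminus E}|u|\,dt+\Delta(B)\Big)\le\delta_1\beta^d .$$
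Combining this with (8.4) and $q\ge1+\kappa$, we obtain, for a.a. $s$,
$$|\widehat Y(s)-Y(t(s))|+|\widehat Y'(s)-V(t(s))|\le C\delta_1\beta^d.$$
In particular, $|\widehat Y|,|\widehat Y'|\le4R\beta^{-\kappa}$ for small $\delta_1$.

In this region $F$ has Lipschitz constant at most $C\beta^{-\kappa\deg F}$ in its last two arguments. Evaluate $\tau$ and $\varepsilon$ at $t(s)$. The bound for $F_1$ in (6.6) and the definition of $d$ give
$$|F(\tau,\varepsilon,\widehat Y,\widehat Y')|\le\beta^{q+d+1}+C\delta_1\beta^{d-\kappa\deg F}\le\delta\beta^{d_0},$$
provided that $\delta_1$ and $\rho$ are small. Finally, $\operatorname{dist}(\tau,I)+|\varepsilon|\le2\rho\le\varepsilon_0$.

Thus $\widehat Y$ satisfies (5.2) on $[0,S]$ with $\beta\le\rho$. This contradicts the assumption that the system is short-lived. □
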